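# When Error Feedback Needs Warm-Up: Tight Test-Risk Rates for EF21 on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. obtain excess risk of order $T^{-1/2}$ for $T$ rounds of error feedback (EF) under interpolation. They propose an extension to EF21, whose training guarantees decay as $1/T$. We determine how much of this speed reaches the test risk, for nonnegative convex $L$-smooth losses, $n$ examples and an $\alpha$-approximate compressor. EF21 uses full local gradients, an uncompressed first message, and stepsizes at most $\alpha/(8L)$.

For Top-$k$ in dimension $d\ge4k$ with $k\ge300n$, each constant stepsize $\eta\ge1/(LT)$ admits an interpolating problem whose generalization gap is $\Omega(\eta^2/\alpha^2)$ on every dataset. In the same setting, for $1\le\alpha T\le n$, the best nonincreasing schedule has worst-case test risk $\Theta((\alpha T)^{-2/3})$. A quadratic warm-up achieves $O((\alpha T)^{-1})$ with every $\alpha$-approximate compressor, which is optimal under the stepsize cap. We also improve the interpolation bound for Liang et al.'s DiLoCo-EF to $O((\alpha T)^{-2/3}+1/n)$ for $\alpha T\ge1$. Our lower bounds concern EF21 only.

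## 1 Introduction

Compression makes distributed training cheaper, and error feedback limits its effect on the training objective [2, 3]. Liang et al. [1] study whether this protection extends to unseen data. For DiLoCo-EF with $M$ workers, $N$ examples per worker and $H$ local steps, they prove $O((MHT)^{-1/2})$ excess risk under interpolation, within a window of horizons $T$.

Uncompressed gradient descent has test risk $O(1/T)$ on such problems for $T\le MN$ [10]. The natural compressed candidate for this rate is EF21 [4], which [1] lists as a direction for future work. With full local gradients, it has no sampling noise or local drift, and it tolerates arbitrary heterogeneity.

*Does the fast training rate of EF21 carry over to its test risk?*

The answer depends on the shape of the stepsize schedule. With Top-$k$, a change in the gradient can take about $d/k$ rounds to reach all coordinates. Coordinates that receive it later travel farther, and the difference is permanent in directions where the training loss is flat. We make the order of transmission encode the dataset, so that this displacement harms only unseen examples. Convexity, however, confines large gradient changes to the start of training. Small early steps therefore prevent the damage at a constant-factor cost in total progress.

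**Table 1:** Expected excess risk under interpolation, with smoothness and initial distance fixed.

| Method | Stepsizes | Bound |
|---|---|---|
| DiLoCo-EF [1] | constant | $O((MHT)^{-1/2})$ in a window of $T$ |
| DiLoCo-EF (Prop. 4.9) | constant | $O((\alpha T)^{-2/3}+1/n)$ |
| EF21 (Thm. 4.7) | best nonincreasing | $\Theta((\alpha T)^{-2/3})$ |
| EF21 (Thm. 4.7) | quadratic warm-up | $\Theta((\alpha T)^{-1})$ |

Here $n=MN$ and $\alpha T\ge1$. The EF21 rows assume $\alpha T\le n$ and stepsizes at most $\alpha/(8L)$. Their lower bounds use Top-$k$ with $k\ge300n$ and $d\ge4k$.

- **EF21 has a permanent compression penalty** (Section 4.2). At a constant stepsize $\eta\ge1/(LT)$, the worst-case compression term in squared model stability has exact order $\eta^2/\alpha^2$. The same order occurs as a generalization gap.
- **Warm-up changes the test-risk exponent** (Section 4.3). No constant or decaying schedule below the cap beats $T^{-2/3}$ in the worst case. An increasing schedule attains $T^{-1}$.
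- **The DiLoCo-EF guarantee improves** (Section 4.3). For $\alpha\le1/2$, our bound is at least as strong in order as that of [1] throughout its window. It needs no variance or heterogeneity assumption.

## 2 Related work

**Compression and error feedback.** Richtárik et al. [4] introduced EF21 and proved an $O(1/T)$ stationarity bound with stepsizes of order $\alpha/L$. Berg Thomsen et al. [5] give tight optimization analyses of EF and EF21. Deep Gradient Compression [6] uses warm-up as a practical remedy for sparsification, and Gu et al. [7] use sharpness-aware training against the generalization loss from compression. We know of no earlier tight test-risk bound for EF21, or of a proof that compression makes warm-up necessary for such a bound.

**Stability and generalization.** Our upper bounds build on the stability of smooth convex gradient methods [8, 9, 10]. The closest compressed analyses are [1] and Detached EF [11]. Both give upper bounds, and [1, Proposition 4.7] already uses a full-precision run as a reference. Our potential adapts a standard one for gradient descent [17].

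**Lower bounds.** We borrow two devices from stochastic convex optimization: Feldman's use of nearly orthogonal vectors to create bad empirical minimizers [12], and the storage of the sample in spare coordinates [13, 14]. The algorithmic lower bounds in [13, 14] use nonsmooth losses. For smooth losses, Schliserman et al. [15] show that sharpness-aware methods overfit in exponential dimension, and Shin and Park [16] study rounded iterates. Our construction is driven by unequal transmission delays.

## 3 Preliminaries

### 3.1 Problem formulation

Worker $m\in[M]$ has a sample $\mathcal S_m$ of $N$ independent draws from $\mathcal D_m$, and the workers are independent. Write $n=MN$. Let $F_m$ be the mean of the losses $f(\cdot;\xi)$ over $\mathcal S_m$, and put

$$F_{\mathcal S}=\frac1M\sum_mF_m,\qquad F=\frac1M\sum_m\mathbb E_{\xi\sim\mathcal D_m}f(\cdot;\xi).$$

These functions on $\mathbb R^d$ are assumed to have minimizers $x^\star_{\mathcal S}$ and $x^\star$, with $\mathbb E\|x_0-x^\star_{\mathcal S}\|^2\le D^2$. *Interpolation* means that $F^\star:=F(x^\star)=0$. In that case we take $x^\star_{\mathcal S}=x^\star$.

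### 3.2 Algorithm

**Definition 3.1 (Approximate compressor).** A possibly randomized map $\mathcal C$ is $\alpha$-approximate, for $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for all $v$. Each call uses fresh randomness.

Top-$k$ keeps the $k$ entries of largest magnitude and has $\alpha=k/d$. Put $q=\sqrt{1-\alpha}$ and $b_\alpha=q^2/(1-q)^2\le4/\alpha^2$.

**EF21** starts from $g_0^m=\nabla F_m(x_0)$ and iterates

$$x_{t+1}=x_t-\frac{\eta_t}M\sum_mg_t^m,\qquad g_{t+1}^m=g_t^m+\mathcal C\big(\nabla F_m(x_{t+1})-g_t^m\big).$$

Its output is $x_T$. A schedule is *admissible* if it is fixed in advance and $0<\eta_t\le\alpha/(8L)$ for $t<T$. Write $s_t=\sum_{i<t}\eta_i$ and $\bar x_T=T^{-1}\sum_{t<T}x_t$.

In **DiLoCo-EF** [1], worker $m$ takes $H$ SGD steps of size $\eta_l$ from $x_t$, using fresh uniform draws from $\mathcal S_m$. Let $\Delta_t^m(x_t)$ be the starting point minus the endpoint. With $e_0^m=0$, the updates are

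$$u_t^m=\mathcal C(\Delta_t^m(x_t)+e_t^m),\qquad e_{t+1}^m=\Delta_t^m(x_t)+e_t^m-u_t^m,\qquad x_{t+1}=x_t-\frac{\eta_o}M\sum_mu_t^m.$$

Its output is $\bar x_T$, and its effective stepsize is $\gamma=\eta_o\eta_lH$.

### 3.3 Stability and generalization

**Definition 3.2 (On-average model stability [9]).** Replace a uniformly chosen training example by an independent copy, keeping the algorithm's random seed fixed. The stability $\epsilon$ is the root-mean-square change in the output.

The next lemma is [9, Theorem 2(b)], in the distributed form of [1, Lemma 3.4], with its free parameter optimized.

**Lemma 3.3.** *For nonnegative $L$-smooth losses, an output $x$ with stability $\epsilon$ satisfies*

$$\sqrt{\mathbb EF(x)}\le\sqrt{\mathbb EF_{\mathcal S}(x)}+\epsilon\sqrt{L/2}.$$

## 4 Main results

Section 4.2 bounds the effect of compression from above and below. Section 4.3 derives the test-risk rates. Lemmas and proofs are in Appendices A and B. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

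### 4.1 Assumptions

**Assumption 4.1.** Every loss $f(\cdot;\xi)$ is nonnegative and convex, with an $L$-Lipschitz gradient.

### 4.2 Stability analysis

Let $y_{t+1}=y_t-\eta_t\nabla F_{\mathcal S}(y_t)$, with $y_0=x_0$, be uncompressed gradient descent. The effect of compression is governed by

$$\Pi=\sum_{t<T}\frac{L\eta_t\,(L\kappa_t)^2}{(8+Ls_{t+1})^2},\qquad\text{where}\quad\kappa_t=\sum_{t<i<T}q^{\,i-t}\eta_i.$$

**Theorem 4.2 (Tracking and Stability of EF21).** *Under Assumption 4.1, for every $\alpha$-approximate compressor and admissible schedule,*

$$\mathbb E[F_{\mathcal S}(x_T)-F_{\mathcal S}(x^\star_{\mathcal S})]\le\frac{21D^2}{s_T},\qquad\mathbb E\|x_T-y_T\|^2\le168\,\Pi D^2,$$

$$\epsilon^2\lesssim\underbrace{\frac{Ls_T^2}{n^2}\Big(F^\star+\frac{D^2}{s_T}\Big)}_{\text{gradient descent}}+\underbrace{\Pi D^2}_{\text{compression}}.$$

**Remark 4.3 (Early rounds matter most).** The denominator in $\Pi$ discounts late rounds. By Lemma A.2, a constant stepsize gives $\Pi\le b_\alpha(L\eta)^2/8$, which is of constant order at the cap when $\alpha\le1/2$. For $\alpha T\ge1$, the quadratic warm-up

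$$\eta_t=\frac{\alpha}{8L}\Big(\frac{t+1}T\Big)^2\tag{1}$$

gives $\Pi\le40/(\alpha T)$. It retains at least a third of the largest admissible $s_T$.

**Theorem 4.4 (Permanent Compression Penalty).** *Let $M,N\ge1$, $k\ge300n$, $d\ge4k$ and $\alpha=k/d$. Fix an admissible nonincreasing schedule with $Ls_T\ge1$. Let $\eta_\circ$ be the stepsize $\eta_t$ at the first $t$ with $Ls_{t+1}\ge1$.*

*There is an interpolating problem satisfying Assumption 4.1, with identically distributed workers and $\|x_0-x^\star\|\le D$, on which EF21 with Top-$k$ satisfies*

$$F(x)-F_{\mathcal S}(x)\gtrsim LD^2\Big(\frac{L\eta_\circ}{\alpha}\Big)^2$$

*for every dataset and both outputs $x\in\{x_T,\bar x_T\}$. Both outputs have $\epsilon^2\gtrsim D^2(L\eta_\circ/\alpha)^2$.*

**Remark 4.5 (Scope of the example).** At $\eta=\alpha/(8L)$, the training risk is $O(LD^2/(\alpha T))$ while the test risk is $\Omega(LD^2)$. Sample gradients in the example differ by at most $2LD$ everywhere, so the variance and heterogeneity assumptions of [1] also hold. Every Top-$k$ selection is strict, so the tie-breaking rule is irrelevant. Placing the example on the diagonal of a $d\times d$ matrix gives the same result for exact rank-$k$ truncation.

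### 4.3 Generalization analysis

**Theorem 4.6 (Excess Risk of EF21).** *Under the conditions of Theorem 4.2, if $Ls_T\le n$, then*

$$\mathbb EF(x_T)-F^\star\le\frac{18D^2}{s_T}+\frac{16Ls_TF^\star}{n}+168\,\Pi LD^2.$$

For a schedule $\boldsymbol\eta$, let $\mathcal R(\boldsymbol\eta)$ be the supremum of $\mathbb EF(x_T)$ over interpolating problems on $\mathbb R^d$ that satisfy Assumption 4.1 and $\|x_0-x^\star\|\le D$. The worst problem may depend on the schedule.

**Theorem 4.7 (Optimal Rates With and Without Warm-Up).** *Run EF21 with Top-$k$, where $k\ge300n$, $d\ge4k$ and $1\le\alpha T\le n$. Over admissible schedules,*

$$\inf_{\boldsymbol\eta\text{ nonincreasing}}\mathcal R(\boldsymbol\eta)\asymp\frac{LD^2}{(\alpha T)^{2/3}},\qquad\inf_{\boldsymbol\eta}\mathcal R(\boldsymbol\eta)\asymp\frac{LD^2}{\alpha T}.$$

*The first rate is attained by the constant stepsize $\frac{\alpha}{8L}(\alpha T)^{-1/3}$, and the second by (1). The upper bounds hold for every $\alpha$-approximate compressor in every dimension. The lower bounds also hold when $\alpha T>n$.*

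**Remark 4.8 (Without interpolation).** Suppose only that $F^\star\le LD^2$. By Theorem 4.6, warm-up reaches excess risk $O(LD^2/\sqrt n)$ in $O(\sqrt n/\alpha)$ rounds. For $k$ and $d$ as above, admissible nonincreasing schedules need $\Omega(n^{3/4}/\alpha)$ rounds in the worst case.

**Proposition 4.9 (Excess Risk of DiLoCo-EF).** *Suppose Assumption 4.1 and interpolation hold. Use an $\alpha$-approximate compressor, with $L\eta_lH\le1/8$ and $L\gamma\le\min\{\alpha/64,\,n/T\}$. Then*

$$\mathbb EF(\bar x_T)\lesssim\frac{D^2}{\gamma T}+b_\alpha L^3\gamma^2D^2.$$

*For $\alpha T\ge1$, the choice $L\gamma=\min\{\frac\alpha{64}(\alpha T)^{-1/3},\frac nT\}$ gives $\mathbb EF(\bar x_T)\lesssim LD^2[(\alpha T)^{-2/3}+1/n]$.*

**Remark 4.10 (The horizon window).** The terms $(\alpha T)^{-2/3}$ and $1/n$ are both at most $(MHT)^{-1/2}$ exactly when $\alpha^{-4}(MH)^3\le T\le MN^2/H$. For $\alpha\le1/2$, this is the window of [1, Remark 4.16] up to constants. The two bounds have the same order at its endpoints, and ours is smaller inside it.

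## 5 Conclusion

On smooth convex interpolating problems, full-gradient EF21 can train at rate $1/T$ while its test risk stays constant. In the regime of Theorem 4.7, tuning a nonincreasing schedule recovers exactly the exponent $2/3$, and warm-up recovers the exponent $1$. The hard problems are high-dimensional and rely on small selection margins, so they do not predict how often the effect occurs in practice. We have not treated stochastic EF21, compressed initialization, stepsizes above the cap, or a lower bound matching Proposition 4.9.

## A Technical lemmas

Throughout the appendices we rescale so that $L=1$. We use two standard facts. For a convex $1$-smooth $G$, co-coercivity gives

$$\|\nabla G(x)-\nabla G(y)\|^2\le\langle\nabla G(x)-\nabla G(y),x-y\rangle,$$

so gradient steps of size at most $2$ are nonexpansive. For a nonnegative $1$-smooth $G$,

$$\|\nabla G(y)\|^2\le2G(y),\qquad G(x)\le2G(y)+\|x-y\|^2.\tag{2}$$

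For EF21, put $\tau_t=8+s_t$. Telescoping gives $\sum_t\eta_t/\tau_{t+1}^2\le1/8$. Define the estimation error and the gradient variation by

$$E_t=\frac1M\sum_m\mathbb E\|g_t^m-\nabla F_m(x_t)\|^2,\qquad V_t=\frac1M\sum_m\mathbb E\|\nabla F_m(x_{t+1})-\nabla F_m(x_t)\|^2.$$

Then $E_0=0$, and Definition 3.1 with Minkowski's inequality gives

$$\sqrt{E_{t+1}}\le q\big(\sqrt{E_t}+\sqrt{V_t}\big).\tag{3}$$

**Lemma A.1 (Weighted Gradient Variation).** *Let $A_t=\mathbb E[F_{\mathcal S}(x_t)-F_{\mathcal S}(x^\star_{\mathcal S})]$. Under the conditions of Theorem 4.2,*

$$2\tau_TA_T+\sum_{t<T}\frac{\tau_{t+1}^2V_t}{4\eta_t}\le42D^2.$$

*Proof.* Write $h_t=\nabla F_{\mathcal S}(x_t)$ and $r_t=M^{-1}\sum_mg_t^m-h_t$. Jensen's inequality gives $\mathbb E\|r_t\|^2\le E_t$ and $\mathbb E\|h_{t+1}-h_t\|^2\le V_t$. Averaging co-coercivity over workers yields

$$V_t\le-\eta_t\,\mathbb E\langle h_{t+1}-h_t,\,h_t+r_t\rangle.$$

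Consequently,

$$\mathbb E\|h_{t+1}\|^2-\mathbb E\|h_t\|^2\le-\frac{2V_t}{\eta_t}+2\sqrt{V_tE_t}+V_t.$$

By (3) and Young's inequality, $E_{t+1}\le(1-\alpha/2)E_t+2V_t/\alpha$. Also $2\sqrt{V_tE_t}\le4V_t/\alpha+\alpha E_t/4$, and $7/\alpha\le1/\eta_t$. Thus $W_t=\mathbb E\|h_t\|^2+E_t$ satisfies

$$W_{t+1}\le W_t-\frac{V_t}{\eta_t}-\frac\alpha4E_t.$$

Let $R_t=\mathbb E\|x_t-x^\star_{\mathcal S}\|^2$. Smoothness and convexity give, respectively,

$$A_{t+1}\le A_t-\frac{\eta_t}2W_t+\eta_tE_t,\qquad R_{t+1}\le R_t-2\eta_tA_t+2\eta_t\sqrt{E_tR_t}+2\eta_t^2W_t.$$

Set $\Phi_t=\frac14\tau_t^2W_t+2\tau_tA_t+R_t$, and abbreviate $\tau=\tau_{t+1}$. Since $\tau^2-\tau_t^2\le2\tau\eta_t$, the three recursions imply

$$\Phi_{t+1}-\Phi_t+\frac{\tau^2V_t}{4\eta_t}\le-\Big(\frac{\alpha\tau^2}{16}-2\tau\eta_t\Big)E_t-\eta_t\Big(\frac\tau2-2\eta_t\Big)W_t+2\eta_t\sqrt{E_tR_t}.$$

Because $\tau\ge8$ and $\eta_t\le\alpha/8$, the right side is at most

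$$-\frac{\alpha\tau^2}{32}E_t+2\eta_t\sqrt{E_tR_t}\le\frac{32\eta_t^2}{\alpha\tau^2}R_t\le\frac{4\eta_t}{\tau^2}\Phi_t.$$

The coefficients $4\eta_t/\tau_{t+1}^2$ sum to at most $1/2$. Iterating gives

$$\Phi_T+\sum_{t<T}\frac{\tau_{t+1}^2V_t}{4\eta_t}\le e^{1/2}\Phi_0.$$

Finally, $W_0\le D^2$ and $A_0\le D^2/2$, so $\Phi_0\le25D^2$. □

**Lemma A.2 (Two Schedules).** *A constant stepsize has $\Pi\le b_\alpha\eta^2/8$. For $\alpha T\ge1$, schedule (1) has $\alpha T/24\le s_T\le\alpha T/8$ and $\Pi\le40/(\alpha T)$.*

*Proof.* The first claim follows from $\kappa_t\le\eta\sqrt{b_\alpha}$.

For (1), put $j=t+1$. Summing squares gives $s_j\ge\alpha j^3/(24T^2)$, and admissibility gives $s_T\le\alpha T/8$. Since $\sum_{i\ge1}q^i\le2/\alpha$ and $\sum_{i\ge1}i^2q^i\le16/\alpha^3$,

$$\kappa_t\le\frac\alpha{4T^2}\sum_{i\ge1}q^i(j^2+i^2)\le\frac{j^2}{2T^2}+\frac4{(\alpha T)^2}.$$

Therefore

$$\Pi\le\sum_{j=1}^T\frac{\alpha j^2}{8T^2}\cdot\frac{j^4}{2T^4}\cdot\frac{576T^4}{\alpha^2j^6}+\frac{32}{(\alpha T)^4}\cdot\frac18=\frac{36}{\alpha T}+\frac4{(\alpha T)^4}.\qquad\square$$

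The next estimate is standard for constant stepsizes [10]. We include it for general schedules.

**Lemma A.3 (Uncompressed Reference Run).** *Let $Q=F^\star+D^2/s_T$. The output $y_T$ has squared stability at most $8s_T^2Q/n^2$, and $\mathbb EF(y_T)\le Q(1+2s_T/n)^2$.*

*Proof.* By convexity and (2), step $t$ decreases $\|y_t-x^\star_{\mathcal S}\|^2$ by at least $\eta_t[F_{\mathcal S}(y_t)-F_{\mathcal S}(x^\star_{\mathcal S})]$. Since $\mathbb EF_{\mathcal S}(x^\star_{\mathcal S})\le F^\star$, we get $\sum_t\eta_t\mathbb EF_{\mathcal S}(y_t)\le s_TQ$. The training risk is nonincreasing, so $\mathbb EF_{\mathcal S}(y_T)\le Q$.

Replace an example $\xi$ by $\xi'$, and call the new run $y'_t$. The step on the shared examples is nonexpansive, so

$$\|y_T-y_T'\|\le\frac1n\sum_{t<T}\eta_t\big(\|\nabla f(y_t;\xi)\|+\|\nabla f(y_t';\xi')\|\big).$$

Square, apply Cauchy–Schwarz, and average over the replaced position. By symmetry and (2), the squared stability is at most $8s_Tn^{-2}\sum_t\eta_t\mathbb EF_{\mathcal S}(y_t)$. Lemma 3.3 gives the risk bound. □

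## B Proofs of the main results

### B.1 Proof of Theorem 4.2

The training bound follows from Lemma A.1. Nonexpansiveness gives $\|x_T-y_T\|\le\sum_{t<T}\eta_t\|r_t\|$. Unrolling (3) and applying Cauchy–Schwarz,

$$\sqrt{\mathbb E\|x_T-y_T\|^2}\le\sum_{t<T}\eta_t\sqrt{E_t}\le\sum_{t<T}\kappa_t\sqrt{V_t}\le\Big(\Pi\sum_{t<T}\frac{\tau_{t+1}^2V_t}{\eta_t}\Big)^{1/2}\le\sqrt{168\,\Pi}\,D.$$

A dataset and its neighbor have the same law. Hence the stability of $x_T$ exceeds that of $y_T$ by at most twice this quantity. Apply Lemma A.3. □

### B.2 Proof of Theorem 4.4

Top-$k$ commutes with positive scaling, so we may take $x_0=0$ and $D=18$. Put

$$J=\Big\lfloor\frac{d-k}{3k}\Big\rfloor,\qquad B=3J.$$

Then $J\ge1/(7\alpha)$ and $B\le1/\alpha$. *Cycle $i$* consists of the steps $iB\le t<(i+1)B$. Its stepsizes sum to at most $1/8$, and $s_T\ge1$ implies $T\ge8B$. Set $\eta_t=0$ for $t\ge T$.

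**Step 1: A slope that falls in bursts.** For $\delta\in[0,1/4]$, define

$$a_0=1,\qquad a_{t+1}=(1-\theta_t\eta_t)a_t,\qquad\theta_t=\begin{cases}1/4,&t\bmod B<J,\\ \delta,&\text{otherwise.}\end{cases}$$

*Slot* $b\in[B]$ is refreshed at times $b,b+B,b+2B,\dots$. Let $\rho_b(t)$ be its last refresh time up to and including $t$, or $0$ if there is none. Put

$$X_b(t)=\sum_{j<t}\eta_j\,a_{\rho_b(j)},\qquad p_t=\frac1B\sum_bX_b(t).$$

The first third of a cycle carries at least a third of its total stepsize, so $a_{iB}\le e^{-s_{iB}/12}$. For $t$ in cycle $i$, we have $\rho_b(t)\ge\max\{i-1,0\}B$, and hence $a_{\rho_b(t)}\le e^{-(s_{t+1}-1/4)/12}$. Comparison with an integral gives $X_b(t)\le12e^{1/48}<13$.

Define $\phi'(p_t)=-a_t$ for $0\le t\le T$, and interpolate linearly. The slopes lie in $[0,1/4]$, because $p_{t+1}-p_t\ge\eta_ta_t$. Let $\phi'=-1$ on $(-\infty,0]$. Beyond $p_T$, continue with slope $1/4$ up to $p^\star=p_T+4a_T\le17$, and let $\phi'=0$ afterwards. With $\phi(p^\star)=0$, the function $\phi$ is nonnegative, convex and $\frac14$-smooth.

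**Step 2: Later slots travel farther.** In this step take $\delta=0$, and define

$$\lambda_t=\frac1J\sum_{b=J+1}^{2J}\big(X_{b+J}(t)-X_b(t)\big).$$

The sequence $a_t$ is constant on $[iB+J,(i+1)B]$. For $J<b\le2J$, slots $b$ and $b+J$ therefore hold the same value, except during the steps $iB+b\le t<iB+b+J$. In these steps they hold $a_{(i+1)B}$ and $a_{iB}$, respectively. Thus $\lambda_t$ is nondecreasing, and

$$\lambda_{(i+1)B}-\lambda_{iB}=\big(a_{iB}-a_{(i+1)B}\big)\,\frac1J\sum_{b=J+1}^{2J}\ \sum_{t=iB+b}^{iB+b+J-1}\eta_t.\tag{4}$$

Consider the cycles completed by the step defining $\eta_\circ$. Their stepsizes are at least $\eta_\circ$ and sum to at least $7/8$. Summing (4) over them gives

$$\lambda_T\ge(1-e^{-7/96})J\eta_\circ\ge\frac{\eta_\circ}{100\alpha}.\tag{5}$$

Both factors in (4) are nonincreasing in $i$, so $i\mapsto\lambda_{iB}$ is concave. With $I=\lfloor T/B\rfloor\ge8$,

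$$\frac1T\sum_{t<T}\lambda_t\ge\frac1{I+1}\sum_{i<I}\frac{i}{I+1}\lambda_{(I+1)B}\ge\frac{\lambda_T}3.\tag{6}$$

**Step 3: The dataset assigns the slots.** All examples are uniform on $[2n]$. Write $x=(z,v)\in\mathbb R^{Bk}\times\mathbb R^{d'}$, where $d'=d-Bk\ge k$. The *type* $\pi\in\mathbb R^{d'}$ of a dataset is its pooled frequency vector, padded with zeros. There are at most $\binom{3n-1}n\le8^n$ types.

Choose codewords $c^\pi\in\{\pm1\}^k$ with

$$|\langle c^\pi,c^{\pi'}\rangle|\le k/6\qquad(\pi\ne\pi').\tag{7}$$

They exist because, by Hoeffding's inequality, independent uniform codewords fail with probability at most $64^ne^{-k/72}<1$.

Index $z$ by $(b,j)\in[B]\times[k]$, and start by assigning coordinate $(b,j)$ to slot $b$. Whenever $c_j^\pi=-1$, exchange the slots of $(b,j)$ and $(b+J,j)$ for all $J<b\le2J$. Call the resulting assignment $\ell_\pi$. Each slot contains exactly $k$ coordinates.

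**Step 4: Top-$k$ follows this assignment.** Fix $\delta>0$, so that $a_0>\dots>a_T$. Let

$$u=\frac{\mathbf 1}{\sqrt{Bk}},\qquad v^\star=\frac{\mathbf 1}{\sqrt{d'}},\qquad x^\star=(p^\star u,v^\star).$$

Then $\|x^\star\|\le18$. For $\mu\in(0,1/12]$, put $v_t^\pi=\mu s_t(\mathbf 1+\pi)/\sqrt{d'}$.

The vectors $\mathbf 1+\pi$ have equal coordinate sums and are not constant. They therefore span distinct rays, none of which contains $v^\star$. The compact sets

$$Z_\pi=\{\|z\|\le14\}\times\{v_1^\pi,\dots,v_T^\pi\}$$

are thus pairwise disjoint and avoid $0$ and $x^\star$. Choose a smooth, compactly supported $\Psi$ that vanishes near $0$ and $x^\star$ and equals $-\sum_i\ell_\pi(i)z_i$ near each $Z_\pi$. Choose $\nu>0$ so that the gradient and Hessian of $\nu\Psi$ have norm at most $\mu$ everywhere.

Let $\psi(r)=r^2/2$ for $|r|\le1$ and $\psi(r)=|r|-1/2$ otherwise. Define

$$f_0(x;\xi)=\phi(\langle u,z\rangle)+\mu\,\psi(v_\xi-v_\xi^\star)+\Big[\frac\mu2\|x-x^\star\|^2+\nu\Psi(x)\Big].$$

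The bracket is convex and has zero value and gradient at $x^\star$. So $f_0$ is nonnegative, convex and $\frac12$-smooth, and it vanishes at $x^\star$.

Consider the *forced run* of EF21 on $f_0$, in which every worker transmits at time $t\ge1$ exactly the coordinates of the slot refreshed at $t$. The $v$-entries of the estimators never change, so $v_t=v_t^\pi$. The $z$-gradient does not depend on $\xi$. Hence the iterates $x_t^\pi$ depend on the dataset only through $\pi$.

If $\mu=\nu=0$, induction using $\phi'(p_t)=-a_t$ gives $z_{t,i}=X_{\ell_\pi(i)}(t)/\sqrt{Bk}$. The remaining terms of $f_0$ have gradient norm at most $\mu(\|x-x^\star\|+2)$. Since $\phi'$ is Lipschitz and $T$ is finite,

$$z_{t,i}=\frac{X_{\ell_\pi(i)}(t)}{\sqrt{Bk}}+O(\mu),\tag{8}$$

with a constant independent of $\mu$, $\nu$ and $\Psi$. In particular, for small $\mu$ we have $x_t^\pi\in Z_\pi$ when $1\le t\le T$.

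Now examine worker $m$'s compressor input $\nabla F_m(x_t^\pi)-g_{t-1}^m$. Its $v$-entries are $O(\mu)$. At a $z$-coordinate last refreshed at time $r<t$, it equals

$$\frac{a_r-a_t}{\sqrt{Bk}}+O(\mu).$$

For small $\mu$, these entries are positive and exceed all $v$-entries in magnitude. Older coordinates have strictly larger entries than newer ones. For $t\ge B$, the oldest coordinates are exactly the $k$ prescribed ones.

For $t<B$, the oldest coordinates are those never refreshed, in slots $t,\dots,B$. They have had identical estimators, so their positions are exactly equal. Their compressor inputs equal a common number minus $\nu\ell_\pi(i)$, and the $k$ largest belong to slot $t$.

By induction, the forced run is the actual Top-$k$ run.

**Step 5: Unseen examples detect the displacement.** Define

$$K_\xi=\operatorname{conv}\big(\{x^\star\}\cup\{x_t^\pi:\pi_\xi>0,\ 0\le t\le T\}\big),\qquad f(x;\xi)=f_0(x;\xi)+\tfrac14\operatorname{dist}(x,K_\xi)^2.$$

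This loss is nonnegative, convex and $1$-smooth, and it vanishes at $x^\star$. For small $\mu$, every $K_\xi$ lies in the ball of radius $18$, so sample gradients differ by at most $18+2\mu\le2D$.

On a training example, the added term and its gradient vanish at every iterate and at $\bar x_T$. The run is therefore unchanged.

Let $w^\pi$ be the unit vector with entries $c_j^\pi/\sqrt{2Jk}$ at $(b+J,j)$ and $-c_j^\pi/\sqrt{2Jk}$ at $(b,j)$ for $J<b\le2J$, and zeros elsewhere. Then $\langle w^\pi,x^\star\rangle=0$. By (8) and continuity of $X_b(t)$ in $\delta$,

$$\langle w^\pi,x_t^{\pi'}\rangle=\frac{\lambda_t}{\sqrt6}\cdot\frac{\langle c^\pi,c^{\pi'}\rangle}k+o(1).$$

The error can be made uniformly small by choosing first $\delta$ and then $\mu$ small.

Fix a dataset of type $\pi$ and an output $x\in\{x_T,\bar x_T\}$. By (6),

$$\langle w^\pi,x\rangle\ge\frac{\lambda_T}{3\sqrt6}-o(1).$$

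If $\pi_\xi=0$, every iterate used to define $K_\xi$ belongs to a different type. By (7), $\langle w^\pi,\cdot\rangle\le\lambda_T/(6\sqrt6)+o(1)$ on $K_\xi$. Thus $\operatorname{dist}(x,K_\xi)\ge\lambda_T/15$ for small $\delta$ and $\mu$.

At least half of the values $\xi\in[2n]$ are unseen, and $f_0$ contributes $O(\mu)$ to the gap. Hence, for small $\mu$,

$$F(x)-F_{\mathcal S}(x)\ge\frac18\Big(\frac{\lambda_T}{15}\Big)^2-O(\mu)\ge\frac{\lambda_T^2}{2000}.$$

The same functional shows that outputs of different types are at least $\lambda_T/15$ apart. Replacing one example changes the type with probability $1-1/(2n)\ge1/2$, so $\epsilon^2\ge\lambda_T^2/450$. Both claims now follow from (5). □

### B.3 Proof of Theorem 4.6

For $s_T\le n$, we have $(1+2s_T/n)^2\le1+8s_T/n$. Lemma A.3 gives

$$\mathbb EF(y_T)-F^\star\le\frac{9D^2}{s_T}+\frac{8s_TF^\star}n.$$

Apply (2) to $G=F-F^\star$ at $x_T$ and $y_T$, and use Theorem 4.2. □

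### B.4 Proof of Theorem 4.7

Every admissible schedule has $s_T\le\alpha T/8$. The upper bounds follow from Theorem 4.6 and Lemma A.2.

For the lower bounds, take $x_0=0$ and the sample-independent loss $\frac\beta2(x^{(1)}-D)^2$, where $x^{(1)}$ is the first coordinate and $\beta=\min\{1,1/(2s_T)\}$. Top-$k$ is exact on this problem, and the iterate travels at most $\beta Ds_T\le D/2$. Therefore

$$\mathcal R(\boldsymbol\eta)\ge\frac{D^2}8\min\Big\{1,\frac1{2s_T}\Big\}.\tag{9}$$

This proves the $\Omega(D^2/(\alpha T))$ bound for all admissible schedules.

Now let the schedule be nonincreasing. If $s_T\le2$, then (9) is at least $D^2/32$, which suffices. Otherwise $s_T\le1+T\eta_\circ$ gives $\eta_\circ\ge s_T/(2T)$. Since $F_{\mathcal S}\ge0$, Theorem 4.4 and (9) yield

$$\mathcal R(\boldsymbol\eta)\gtrsim D^2\max\Big\{\frac1{s_T},\frac{s_T^2}{(\alpha T)^2}\Big\}\ge\frac{D^2}{(\alpha T)^{2/3}}.\qquad\square$$

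### B.5 Proof of Proposition 4.9

Bars on $\Delta_t$ and $e_t$ denote worker averages. We use three results of [1], valid under our stepsize conditions.

- Lemma D.7 gives $\sum_{t<T}\mathbb E\|\bar e_t\|^2\le\frac{b_\alpha}M\sum_{m,t<T}\mathbb E\|\Delta_t^m(x_t)\|^2$.
- Lemma D.9 implies $\|\Delta_t^m(x)-\Delta_t^m(y)\|^2\le\eta_lH\langle\Delta_t^m(x)-\Delta_t^m(y),x-y\rangle$ for fixed local draws.
- Equation (31) gives $\epsilon^2\le96\gamma^2[T^2/n^2+T/(M^2NH)]\,\mathcal G$ for the uncompressed averaged output. Here $\mathcal G$ is the expected squared gradient norm, averaged over all workers and local steps.

**Distance to the uncompressed run.** The point $\hat x_t=x_t-\eta_o\bar e_t$ satisfies $\hat x_{t+1}=\hat x_t-\eta_o\bar\Delta_t(x_t)$. Let $y_{t+1}=y_t-\eta_o\bar\Delta_t(y_t)$ use the same draws, from any starting point. Put

$$G_t^2=\frac{\eta_o^2}M\sum_m\|\Delta_t^m(x_t)-\Delta_t^m(y_t)\|^2.$$

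Co-coercivity and Young's inequality give

$$\begin{aligned}\|\hat x_{t+1}-y_{t+1}\|^2-\|\hat x_t-y_t\|^2&\le-(2/\gamma-1)G_t^2+2\eta_o\|\bar e_t\|G_t\\&\le-\frac{G_t^2}{2\gamma}+\gamma\eta_o^2\|\bar e_t\|^2.\end{aligned}\tag{10}$$

By interpolation, $y_t\equiv x^\star$ is such a run. For this choice, sum (10) and use the buffer bound with $b_\alpha\gamma^2\le1/4$. This gives $\sum_t\mathbb EG_t^2\le4\gamma D^2$, and hence $\eta_o^2\sum_t\mathbb E\|\bar e_t\|^2\le4b_\alpha\gamma D^2$.

Next take $y_0=x_0$. Then (10) gives $\mathbb E\|\hat x_t-y_t\|^2\le4b_\alpha\gamma^2D^2$, so

$$\mathbb E\|\bar x_T-\bar y_T\|^2\le8b_\alpha\gamma^2D^2+\frac{8b_\alpha\gamma D^2}T\le8b_\alpha\gamma^2D^2+\frac{2D^2}{\gamma T}.\tag{11}$$

**Risk of the uncompressed run.** By convexity and (2), each local step decreases the squared distance to $x^\star$ by at least $\eta_l$ times its sampled loss. Thus $2\langle\Delta_t^m(y_t),y_t-x^\star\rangle$ is at least $\eta_l$ times the sum of that worker's $H$ sampled losses. By co-coercivity, the outer step decreases $\|y_t-x^\star\|^2$ by at least $\eta_o\langle\bar\Delta_t(y_t),y_t-x^\star\rangle$.

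Let $\Lambda$ be the expected sampled loss, averaged over all workers and local steps. Telescoping gives $\Lambda\le2D^2/(\gamma T)$, and (2) gives $\mathcal G\le2\Lambda$. The mean squared distance from a local iterate to $y_t$ is at most $(\eta_lH)^2\mathcal G\le\Lambda$. Convexity and (2) therefore give $\mathbb EF_{\mathcal S}(\bar y_T)\le3\Lambda$.

Since $\gamma T\le n$ and $\gamma\le1$, the stability bound gives $\epsilon^2\lesssim\Lambda$. Lemma 3.3 then yields $\mathbb EF(\bar y_T)\lesssim D^2/(\gamma T)$. Combining this with (2) and (11) proves the first claim. The second follows by substitution. □
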